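\documentclass[10pt,onecolumn,twoside]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newenvironment{pf}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\vspace{1ex}}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On a Short Proof of Partial Sparse Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Bandeira, Scheinberg, and Vicente that the partial restricted isometry property ensures stable recovery of partially compressible vectors from noisy measurements. The usual arguments decompose the error into many sparse vectors. We replace the decomposition by one elementary inequality and use restricted isometry on a single set of columns. The proof covers the classical, fully sparse case. At no extra cost, it works for all restricted isometry constants below the sharp value $1/\sqrt2$, where the original statement asks for $\sqrt2-1$.
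\end{abstract}

\begin{IEEEkeywords}
Partial sparse recovery, compressed sensing, restricted isometry property, $\ell_1$-minimization.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{C}{ompressed} Sensing deals with the reconstruction of a nearly sparse vector $\bar x\in\RR^N$ from measurements $y=A\bar x+\epsilon$, where $A\in\RR^{k\times N}$ has few rows and $\|\epsilon\|_2\le\eta$. The standard estimate of $\bar x$ is a solution of the convex problem
\begin{equation}\label{eq:full}
\min\|x\|_1\quad\text{s.t.}\quad\|Ax-y\|_2\le\eta.
\end{equation}
Suppose now that $r$ given coordinates may be dense. Write $x=(x_1,x_2)\in\RR^{N-r}\times\RR^r$, with these coordinates in $x_2$, and split $A=(A_1,A_2)$ accordingly. One then leaves $x_2$ out of the objective:
\begin{equation}\label{eq:partial}
\min\|x_1\|_1\quad\text{s.t.}\quad\|A_1x_1+A_2x_2-y\|_2\le\eta.
\end{equation}

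Recovery conditions for this setting were obtained by Vaswani and Lu~\cite{VL}, Jacques~\cite{Jac}, and Friedlander et al.~\cite{FMSY}. Bandeira, Scheinberg, and Vicente~\cite{BSV} defined a partial version of the Restricted Isometry Property (RIP). Their main recovery result~\cite[Theorem~5.2]{BSV} bounds the error of~\eqref{eq:partial} when the partial RIP constant is below $\sqrt2-1$. They prove it by projecting out the range of $A_2$ and invoking the theorem of Cand\`es~\cite{Can} on~\eqref{eq:full}. That theorem is the case $r=0$ of theirs, and it contains the difficulty.

Two methods are commonly used for the case $r=0$. The first cuts the error into consecutive sparse blocks~\cite{CRT,Can}; it was refined by Foucart~\cite{Fou} and by Andersson and Str\"omberg~\cite{AS}, among others. The second, due to Cai and Zhang~\cite{CZ1,CZ2} and to Xu and Xu~\cite{XX}, writes the tail of the error as a convex combination of sparse vectors. With it, Cai and Zhang~\cite{CZ2} reached the threshold $1/\sqrt2$, which Davies and Gribonval~\cite{DG} had shown cannot be raised. More recently, R.~Y.~Zhang~\cite{Zha} obtained sharp thresholds for a related problem, the sparsity-restricted LASSO (we do not compare proofs with that work).

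Our contribution is a proof of~\cite[Theorem~5.2]{BSV} that needs neither decomposition and quotes no recovery result. We pair the error with one explicit vector and select the largest entries of that vector. The RIP is then needed on only one set of columns. The argument gives the threshold $1/\sqrt2$. This stronger statement can also be deduced from~\cite{BSV} and~\cite{CZ2} together, so it is the proof that we offer as new. It occupies Sections~\ref{sec:CS} and~\ref{sec:partial}. Section~\ref{sec:comparison} compares it with the earlier proofs and credits its ingredients.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, and $[n]^{(t)}$ for the family of its $t$-element subsets. For $v\in\RR^n$ and $S\subseteq[n]$, the vector $v_S\in\RR^n$ agrees with $v$ on $S$ and vanishes on the complement $S^c$. Entries are compared in absolute value, with ties broken arbitrarily. A vector with at most $t$ non-zero entries is called $t$-sparse, and $\sigma_t(v)_1$ is the $\ell_1$-distance from $v$ to the $t$-sparse vectors. Thus $\sigma_t(v)_1=\|v_{S^c}\|_1$ when $S$ indexes the $t$ largest entries of $v$. For a matrix $M$, $\mathcal R(M)$ is its range and $\|M\|_2$ its spectral norm.

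\section{An error bound in compressed sensing}\label{sec:CS}

We begin with an inequality in which no matrix appears. Throughout this section, $1\le t\le n$.

\begin{proposition}\label{prop:pairing}
Let $S\in[n]^{(t)}$ index the $t$ largest entries of $h\in\RR^n$, and let $m$ satisfy $\|h_S\|_2\le m$ and $\|h_{S^c}\|_1\le\sqrt t\,m$. Then, for every $w\in\RR^n$, there is a set $U\supseteq S$ with $|U|\le 2t$ such that
\begin{equation}\label{eq:pairing}
\ip{w}{h}\;\le\;\sqrt2\,m\,\|w_U\|_2.
\end{equation}
\end{proposition}

\begin{pf}
Let $T$ index the $t$ largest entries of $w$ in $S^c$, and set $U=S\cup T$ and $\theta=\|w_{U^c}\|_\infty$. (If $|S^c|<t$, take $T=S^c$, so that $\theta=0$.) For $i\in T$ we have $|w_i|\ge\theta$ by the choice of $T$, and $|h_i|\le\|h_S\|_2/\sqrt t\le m/\sqrt t$ by the choice of $S$. Hence
\begin{equation}\label{eq:knapsack}
\begin{aligned}
\ip{w}{h_{S^c}}
&\le\theta\|h_{S^c}\|_1+\sum_{i\in T}(|w_i|-\theta)\,|h_i|\\
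&\le\frac{m}{\sqrt t}\Big(t\theta+\sum_{i\in T}(|w_i|-\theta)\Big)
=\frac{m}{\sqrt t}\|w_T\|_1\le m\|w_T\|_2.
\end{aligned}
\end{equation}
Add $\ip{w}{h_S}\le m\|w_S\|_2$ and use $\|w_S\|_2+\|w_T\|_2\le\sqrt2\,\|w_U\|_2$.
\end{pf}

The right-hand side of~\eqref{eq:pairing} involves at most $2t$ coordinates, which is what allows us to bring in the RIP.

\begin{definition}[RIP Constant]\label{def:RIP}
The RIP constant of order $q$ of $B\in\RR^{k\times n}$ is the least $\delta\ge0$ for which all $q$-sparse $v\in\RR^n$ satisfy
\begin{equation}\label{eq:RIP}
\big|\,\|v\|_2^2-\|Bv\|_2^2\,\big|\;\le\;\delta\|v\|_2^2.
\end{equation}
\end{definition}

The error bound comes from two choices of $w$ in~\eqref{eq:pairing}.

\begin{theorem}\label{th:cone}
Let $B\in\RR^{k\times n}$ have RIP constant $\delta<1/\sqrt2$ of order $2t$. Let $S$ index the $t$ largest entries of $h\in\RR^n$, and suppose that $\|h_{S^c}\|_1\le\|h_S\|_1+2\sigma$ with $\sigma\ge0$. Then
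\begin{equation}\label{eq:cone}
\|h\|_2\;\le\;\frac{\sqrt2}{1-\sqrt2\,\delta}\left(\sqrt{1+\delta}\,\|Bh\|_2+\frac{2\sigma}{\sqrt t}\right).
\end{equation}
\end{theorem}

\begin{pf}
Since $\|h_S\|_1\le\sqrt t\,\|h_S\|_2$, Proposition~\ref{prop:pairing} applies with $m=\|h_S\|_2+2\sigma/\sqrt t$. The choice $w=h$ gives $\|h\|_2\le\sqrt2\,m$.

Now choose $w=(I-B^\top B)h_S$, and let $U$ be the corresponding set. The principal submatrix of $I-B^\top B$ indexed by $U$ is symmetric, so by~\eqref{eq:RIP} its spectral norm is at most $\delta$. As $S\subseteq U$, this gives $\|w_U\|_2\le\delta\|h_S\|_2$. Therefore
\[
\|h_S\|_2^2=\ip{w}{h}+\ip{Bh_S}{Bh}
\le\left(\sqrt2\,\delta m+\sqrt{1+\delta}\,\|Bh\|_2\right)\|h_S\|_2.
\]
We may divide by $\|h_S\|_2$, since otherwise $h=0$. Adding $2\sigma/\sqrt t$ to both sides then yields
\[
(1-\sqrt2\,\delta)\,m\;\le\;\sqrt{1+\delta}\,\|Bh\|_2+2\sigma/\sqrt t,
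\]
which together with $\|h\|_2\le\sqrt2\,m$ proves~\eqref{eq:cone}.
\end{pf}

\section{Partial recovery with noisy measurements}\label{sec:partial}

We return to problem~\eqref{eq:partial}. When $A_2$ has full column rank, set $A_2^\dagger=(A_2^\top A_2)^{-1}A_2^\top$. Then $\PP=I-A_2A_2^\dagger$ projects $\RR^k$ orthogonally onto $\mathcal R(A_2)^\perp$. For $r=0$ we take $\PP=I$, and statements about $x_2$ are void.

\begin{definition}[Partial RIP~\cite{BSV}]\label{def:partial}
The matrix $A=(A_1,A_2)$ has partial RIP constant $\delta^r_q$ of order $q$ if the $r$ columns of $A_2$ are linearly independent and $\PP A_1$ has RIP constant $\delta^r_q$ of order $q$.
\end{definition}

The next statement is~\cite[Theorem~5.2]{BSV}, with explicit constants and with $1/\sqrt2$ in place of $\sqrt2-1$.

\begin{theorem}\label{th:main}
Let $0\le r<s\le N$, and let $A=(A_1,A_2)\in\RR^{k\times N}$ have partial RIP constant $\delta=\delta^r_{2(s-r)}<1/\sqrt2$. Let $\bar x=(\bar x_1,\bar x_2)\in\RR^N$ be arbitrary and $\|A\bar x-y\|_2\le\eta$. Then every solution $x^*=(x_1^*,x_2^*)$ of~\eqref{eq:partial} obeys
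\begin{equation}\label{eq:x1}
\|x_1^*-\bar x_1\|_2\;\le\;c\eta+d\,\frac{\sigma_{s-r}(\bar x_1)_1}{\sqrt{s-r}}
\end{equation}
and
\begin{equation}\label{eq:x2}
\|x_2^*-\bar x_2\|_2\;\le\;\|A_2^\dagger\|_2\left(2\eta+\|A_1\|_2\left(c\eta+d\,\frac{\sigma_{s-r}(\bar x_1)_1}{\sqrt{s-r}}\right)\right),
\end{equation}
where
\[
c=\frac{2\sqrt{2(1+\delta)}}{1-\sqrt2\,\delta},\qquad d=\frac{2\sqrt2}{1-\sqrt2\,\delta}.
\]
\end{theorem}

\begin{pf}
Set $t=s-r$, $B=\PP A_1$, $h=x_1^*-\bar x_1$, and $\sigma=\sigma_t(\bar x_1)_1$. Both $x^*$ and $\bar x$ are feasible for~\eqref{eq:partial}, so $e=A(x^*-\bar x)$ satisfies $\|e\|_2\le2\eta$. Since $\PP A_2=0$, we get $\|Bh\|_2=\|\PP e\|_2\le2\eta$.

Let $J$ and $S$ index the $t$ largest entries of $\bar x_1$ and of $h$, respectively. Optimality of $x^*$ and the triangle inequality on $J$ and on $J^c$ give
\[
\|\bar x_1\|_1\;\ge\;\|\bar x_1+h\|_1\;\ge\;\big(\|\bar x_1\|_1-\sigma-\|h_J\|_1\big)+\big(\|h_{J^c}\|_1-\sigma\big).
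\]
By the choice of $S$, it follows that
\[
\|h_{S^c}\|_1\le\|h_{J^c}\|_1\le\|h_J\|_1+2\sigma\le\|h_S\|_1+2\sigma.
\]
Theorem~\ref{th:cone} now gives~\eqref{eq:x1}. Taking norms in $x_2^*-\bar x_2=A_2^\dagger(e-A_1h)$ gives~\eqref{eq:x2}.
\end{pf}

Exact recovery is a special case.

\begin{corollary}
Let $A$ be as in Theorem~\ref{th:main}. If $\bar x_1$ is $(s-r)$-sparse, $y=A\bar x$, and $\eta=0$, then $\bar x$ is the unique solution of~\eqref{eq:partial}.
\end{corollary}

\begin{pf}
The previous proof applies to every feasible $x^*$ with $\|x_1^*\|_1\le\|\bar x_1\|_1$, and the right-hand sides of~\eqref{eq:x1} and~\eqref{eq:x2} vanish.
\end{pf}

\section{Comparison with earlier proofs}\label{sec:comparison}

The steps of Section~\ref{sec:partial} are known. The projection and the bound on $x_2$ come from~\cite{BSV}, although we do not need the equivalence of two optimization problems that is proved there. The two constraints on $h$ are the usual tube and cone constraints~\cite{CRT,Can}. The simplification lies in passing from these constraints to a bound on $\|h\|_2$.

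\emph{Block decompositions.} The proof in~\cite{Can} sorts the error outside $J$ into about $n/t$ blocks. It bounds each block by the preceding one and sums these bounds. It also proves, by polarization, that $B$ maps disjointly supported sparse vectors to nearly orthogonal ones, and applies this lemma between each of the first two blocks and every later block. In Section~\ref{sec:CS}, the partition, the summation over blocks, and the orthogonality lemma are all absent. Their place is taken by~\eqref{eq:knapsack} and the norm of one symmetric submatrix. The shorter block argument found in textbooks (\cite[Theorem~6.9]{FR}, \cite[Section~15.3]{BSS}) still uses all three devices. It also requires $\delta<1/3$, and so does not give the theorem of~\cite{BSV} in full.

\emph{Convex decompositions.} The closest argument to ours is that of Xu and Xu~\cite[Theorem~3.1]{XX}, which derives a condition from~\cite{CZ1} that holds when $\delta<1/2$. The idea of pairing $Bh_S$ with $Bh$, while keeping only $\ell_1$ and $\ell_\infty$ bounds on $h_{S^c}$, is already there. That proof needs near orthogonality and an inductive construction of $h_{S^c}$ as a convex combination of sparse vectors. To reach $1/\sqrt2$, Cai and Zhang~\cite{CZ2} combine such a construction with a further splitting of the tail and a quadratic identity with two tuned parameters. (Our $c$ equals their noise constant; we have not optimized $d$.)

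Two observations remove this work. First, the tail enters only through the linear functional $\ip{w}{\cdot}$, which can be bounded directly, without representing $h_{S^c}$ in any way. Second, $w_S$ and $w_T$ are orthogonal parts of one vector of norm at most $\delta\|h_S\|_2$. Bounding them separately would give the threshold $1/2$, and bounding them together gives $1/\sqrt2$.

\emph{Ingredients.} The individual tools are standard. Inequality~\eqref{eq:knapsack} is the greedy bound for the continuous knapsack problem, and is a dual form of the decompositions in~\cite{CZ2,XX}. Selecting the largest entries of a dual vector appears in Needell and Tropp~\cite[Proposition~3.5]{NT}, who credit the argument to Rudelson. The bound on $\|w_U\|_2$ is common in the analysis of thresholding algorithms~\cite[Lemma~6.16]{FR}. A trade-off between diagonal and off-diagonal terms, related to our second observation, is used block by block to obtain the threshold $4/\sqrt{41}$ of~\cite{AS}; see~\cite[Theorem~6.13]{FR}.

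\section{Concluding Remarks}

Stable recovery under the partial RIP follows from one inequality,~\eqref{eq:pairing}, applied to $w=h$ and to $w=(I-B^\top B)h_S$. The same lines handle noise, compressibility, and a dense block of any size. By~\cite{DG}, the threshold $1/\sqrt2$ cannot be replaced by a larger absolute constant, even for $r=0$. The other results of~\cite{BSV}, on null space properties, on the passage from full to partial RIP, and on Gaussian matrices, are neither used nor revisited here.

\end{document}
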